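\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Gc}{\mathcal{G}_{\mathrm{cvx}}}
\newcommand{\Gm}{\mathcal{G}_{\mathrm{mon}}}

\begin{document}

\title[The Minimax Cost of Unknown Market Impact]{The Minimax Cost of Unknown Market Impact in a Single Risk-Neutral Liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91G80; Secondary 93E35, 62C20.}
\keywords{Optimal execution, market impact, liquidity uncertainty, nonparametric learning, minimax regret}

\begin{abstract}
In the Ishitani--Kato execution model, the permanent impact of a sale is a function of the selling speed multiplied by i.i.d.\ noise. We suppose that the trader knows only a bound on this function and a bound on the variance of the noise, and has to learn during a single liquidation. For a risk-neutral trader with a speed limit and a Black--Scholes price with negative expected return, we determine the minimax loss up to a logarithmic factor. Let $\varepsilon$, small but not smaller than the trading interval, bound the variance of the time-averaged noise. Over convex impact functions, the loss has order $\varepsilon^{1/2}$ for holdings up to an explicit critical size and order $\varepsilon^{2/5}$ for larger holdings that can be sold in time. Over non-decreasing impact functions it has order $\varepsilon^{1/3}$. Neither differentiability nor strict convexity is assumed, and the bounds are uniform in the trading frequency.
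\end{abstract}

\maketitle

\section{Introduction}

An optimal execution strategy is computed from a market impact (MI) function. Most of the theory since \cite{AC,BL} takes this function as given, although in practice it has to be estimated. Estimation error was one motivation for the model of uncertain MI of Ishitani and Kato \cite{IK1}. They multiplied the convex MI function of \cite{Kato} by i.i.d.\ noise and derived, in the high-frequency limit, a control problem driven by a subordinator. In \cite{IK2} they found that such noise does no harm to a risk-neutral trader. Their trader, however, knows both the MI function and the law of the noise, and so has nothing to estimate. This leaves open how much a trader loses by not knowing the impact.

Regret bounds for learning MI are available in models that are linear in the trades. Park and Van Roy \cite{PV} learn finitely many coefficients over an unbounded horizon, and Neuman and Zhang \cite{NZ} learn a decay kernel over repeated liquidations. Hey et al.\ \cite{Hey} compute the cost of using wrong parameters in a nonlinear model. We know of no earlier minimax result for an MI function of unknown shape that must be learned during the very liquidation for which it is needed.

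In this paper we give such a result for the discrete-time model of \cite{IK1}. As in the examples of \cite{IK2,Kato,KatoS}, the trader is risk-neutral and the unaffected price is a geometric Brownian motion with negative expected return. We also impose a speed limit and a known bound on the MI function. Let $\varepsilon$ bound both the trading interval and the variance of the time-averaged noise. For an informed trader, the noise changes the value by $O(\varepsilon)$. We show that the uninformed trader loses much more. Up to logarithms, her minimax loss over convex MI functions is $\varepsilon^{1/2}$ for holdings up to an explicit critical size and $\varepsilon^{2/5}$ beyond it. Without convexity it is $\varepsilon^{1/3}$.

These exponents also occur in stationary bandit problems: $1/2$ for convex costs \cite{AFHKR}, $1/3$ for Lipschitz costs \cite{Kleinberg}, and $2/5$ for smooth, locally strongly concave rewards with one i.i.d.\ covariate \cite{CG}. In pricing with limited inventory and in bandits with knapsacks \cite{BKS,BZ}, a fixed action or a fixed mixture of actions is nearly optimal. Liquidation has a further difficulty. The optimal speed rises over time, and the right speed now depends on the impact at speeds that will be used only later. Trying those speeds early is expensive, and time or shares once spent cannot be recovered. Our main task is to show that this costs only logarithmic factors, even for MI functions with kinks and linear pieces.

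Section \ref{sec_model} sets up the model and states the results. Section \ref{sec_proof} proves them, and Section \ref{sec_conclusion} lists what remains open.

\section{The Model and Main Result}\label{sec_model}

We choose units in which the time horizon, the speed limit and the initial price are all $1$. A trader holds $\Phi_0\in(0,1)$ shares. At time $l/n$, $l=0,\dots,n-1$, she sells $\zeta_l/n$ shares, where $\zeta_l\in[0,1]$ and $\sum_l\zeta_l/n\le\Phi_0$. This sale lowers the log price by $c_lg(\zeta_l)/n$ and is settled at the lowered price. The price before the $l$th sale and the total proceeds are
\begin{align*}
S_l&=\exp\Big(\sigma B_{l/n}-\Big(\mu+\frac{\sigma^2}{2}\Big)\frac ln-\frac1n\sum_{j<l}c_jg(\zeta_j)\Big),\\
W&=\frac1n\sum_{l=0}^{n-1}\zeta_lS_le^{-c_lg(\zeta_l)/n}.
\end{align*}
Here $B$ is a Brownian motion, $\sigma\ge0$ and $\mu>0$. We fix $M>0$ and $\varepsilon\ge1/n$, and impose two conditions.
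\begin{itemize}
\item[{[A]}] The function $g:[0,1]\to[0,M]$ is continuous and non-decreasing, and $g(0)=0$.
\item[{[B]}] The variables $c_l\ge0$ are i.i.d.\ and independent of $B$. Their law $\rho$ has mean $1$ and variance at most $n\varepsilon$.
\end{itemize}
Let $\Gm$ be the class of functions satisfying [A], and let $\Gc$ be the class of its convex members.

\begin{remark}\label{rem_scaling}
Condition [B] says that $(c_0+\dots+c_{n-1})/n$ has variance at most $\varepsilon$. Noise with a fixed law corresponds to $\varepsilon$ of order $1/n$. The scaling of \cite{IK1} corresponds to fixed $\varepsilon$. Indeed, [B] holds for $c_l=n(L_{(l+1)/n}-L_{l/n})$ if $L$ is a subordinator with $\E[L_1]=1$ whose L\'evy measure $\nu$ satisfies $\int z^2\nu(dz)\le\varepsilon$.
\end{remark}

Let $U$ be an independent random variable, available for randomization. A strategy is \emph{admissible} if it obeys the constraints above and each $\zeta_l$ is measurable with respect to $U$, $(B_t)_{t\le l/n}$ and $c_0,\dots,c_{l-1}$. The value for a trader who knows $(g,\rho)$ is $V^n(g,\rho)=\sup\E[W]$, taken over admissible strategies. Our first result identifies this benchmark.

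\begin{theorem}\label{thm_value}
Under {\rm[A]} and {\rm[B]} we have $|V^n(g,\rho)-v|\le C\varepsilon$, where $C$ depends only on $\mu$ and $M$, and
\begin{equation}\label{formula}
v=\min_{a,b\ge0}\bigg\{a\Phi_0+b+\int_0^1\max_{0\le\zeta\le1}\frac{((p-a)\zeta-b)^+}{\mu+g(\zeta)}\,\frac{dp}{p}\bigg\}.
\end{equation}
\end{theorem}

Now suppose that the trader knows $\mu,M,\varepsilon$ and a class $\mathcal G$ containing $g$, but knows neither $g$ nor $\rho$. By comparing her execution price with the preceding quote, she observes $c_lg(\zeta_l)$. A \emph{policy} $\pi$ is a rule, the same for all $(g,\rho)$, that obeys the constraints and gives $\zeta_l$ as a measurable function of $U$, $(B_t)_{t\le l/n}$ and $(c_jg(\zeta_j))_{j<l}$. The minimax regret is
\[
\mathcal R_{n,\varepsilon}(\mathcal G)=\inf_\pi\ \sup_{g\in\mathcal G,\ \rho}\ \big\{V^n(g,\rho)-\E^\pi_{g,\rho}[W]\big\},
\]
where $\rho$ ranges over the laws in [B]. The following is our main result.

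\begin{theorem}\label{thm_main}
Let $\mu,M>0$ and $\Phi_0\in(0,1)$. Put $\Phi_*=\mu/(\mu+M)$ and
\[
\alpha=\begin{cases}
1/2&\text{if }\mathcal G=\Gc\text{ and }\Phi_0\le\Phi_*,\\
2/5&\text{if }\mathcal G=\Gc\text{ and }\Phi_0>\Phi_*,\\
1/3&\text{if }\mathcal G=\Gm.
\end{cases}
\]
There are $C,\varepsilon_0>0$, depending only on $\mu,M,\Phi_0$, such that
\[
C^{-1}\varepsilon^{\alpha}\le\mathcal R_{n,\varepsilon}(\mathcal G)\le C\varepsilon^{\alpha}\log^4(1/\varepsilon)
\]
for every $\sigma\ge0$ and all $n,\varepsilon$ with $1/n\le\varepsilon\le\varepsilon_0$.
\end{theorem}

For noise of bounded variance, the three rates are $n^{-1/2}$, $n^{-2/5}$ and $n^{-1/3}$. In the L\'evy scaling of Remark \ref{rem_scaling}, the minimax regret stays bounded away from zero however often the trader trades.

\begin{remark}
If $\Phi_0\le\Phi_*$, the deadline never binds and the noiseless problem is solved by a constant speed. The trader then has only one point to locate. If $\Phi_0>\Phi_*$, there are convex $g$ for which the optimal speed sweeps through an interval. She must then learn the slope of $g$ along that interval, with little time at each point.
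\end{remark}

\begin{remark}
The lower bounds hold even if $\rho$ is known. They use the increments of a Gamma process, which is the noise of \cite[Section 5]{IK2} without its drift. Unlike \cite{IK1}, we do not require $c_l$ to be bounded away from zero. The upper bounds hold for every law in [B].
\end{remark}

\begin{remark}
The explicit solutions in \cite{Kato,KatoS}, obtained without a speed limit, concern sufficiently small or sufficiently large holdings. With a speed limit, \eqref{formula} covers intermediate holdings as well, for every $g$ satisfying [A]. It comes from using the price as the clock. Lemma \ref{lem_dual} gives the corresponding optimal control.
\end{remark}

\section{Proofs}\label{sec_proof}

Put $A=\mu+M$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\mu$ and $M$, and in the lower bounds also on $\Phi_0$. We first solve the noiseless problem and study the stability of its solution. We then prove the two halves of Theorem \ref{thm_main}.

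\subsection{Preliminaries}

Let $\mathcal Z\subset[0,1]$ be a compact set of speeds containing $1$. A \emph{model} is a continuous function $k:\mathcal Z\to[\mu,A]$. The true model is $k=\mu+g$. A \emph{state} $(t,\varphi)\in(0,1]^2$ consists of the remaining time and the remaining shares. A \emph{control} from this state is a measurable map $\zeta:[0,\tau]\to\mathcal Z$ with $\tau\le t$ and $\int_0^\tau\zeta_u\,du\le\varphi$. We write
\[
p_u=e^{-\int_0^uk(\zeta_s)ds},\quad J_u=\int_0^u\zeta_sp_s\,ds,\quad t_u=t-u,\quad\varphi_u=\varphi-\int_0^u\zeta_s\,ds,
\]
and $v(t,\varphi)=\sup J_\tau$. Clearly $e^{-A}(t\wedge\varphi)\le v(t,\varphi)\le t\wedge\varphi$.

For $\beta\ge0$, which we call the \emph{urgency}, put
\[
N_\beta(\zeta)=\zeta-\beta(1-\zeta),\qquad q_\beta=\frac{N_\beta}{k},\qquad\Lambda(\beta)=\max_{\mathcal Z}q_\beta,\qquad\Delta_\beta=\Lambda(\beta)-q_\beta.
\]
We have $1/A\le q_\beta(1)\le\Lambda(\beta)\le1/\mu$ and $q_\beta(\zeta)\le\zeta/\mu$. Hence every maximizer of $q_\beta$ is at least $\Phi_*$.

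\begin{lemma}\label{lem_m}
There is a measure $m$ on $[0,\infty)$ such that
\[
\Lambda(\beta)=\int(1-\beta y)^+m(dy),\qquad m(\{0\})\ge\frac1A,\qquad\int(1+y)\,m(dy)\le\frac1\mu.
\]
For each $\beta\ge0$, the function $q_\beta$ has a maximizer $\zeta^*=\zeta^*(\beta)$, non-decreasing in $\beta$, with
\begin{equation}\label{zstar}
\frac{\zeta^*}{k(\zeta^*)}=m(\{\beta y\le1\}),\qquad\frac1{k(\zeta^*)}=\int_{\{\beta y\le1\}}(1+y)\,m(dy).
\end{equation}
\end{lemma}

\begin{proof}
The function $H(x)=\max_\zeta(x\zeta-1+\zeta)^+/k(\zeta)$ is convex and vanishes for $x\le0$. For $x>0$ it equals $x\Lambda(1/x)\ge x/A$. Let $m=H''$, so that $H(x)=\int(x-y)^+dm$ and $m(\{0\})\ge1/A$. If $H$ is differentiable at $x=1/\beta$, the affine function belonging to a maximizer is the tangent at $x$, which is \eqref{zstar}. Limits from the right in $x$, or as $x\to\infty$, give \eqref{zstar} for every other $\beta$. The case $\beta=0$ gives the last bound on $m$. Finally, $1/\zeta^*$ is the mean of $1+y$ over $\{\beta y\le1\}$, so it is non-increasing in $\beta$.
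\end{proof}

A \emph{line} is a function $\ell(y)=z+by$ with $0\le b\le z$. Let $F(x)=\int_0^1(p-x)^+dp/p$ for $x\ge0$, so that $F'(x)=\log(x\wedge1)$. Define the convex function
\begin{align}
D_{t,\varphi}(\ell)&=(z-b)\varphi+bt+\int F(\ell)\,dm\nonumber\\
&=(z-b)\varphi+bt+\int_0^1\max_{\zeta\in\mathcal Z}\frac{((p-z)\zeta-b(1-\zeta))^+}{k(\zeta)}\frac{dp}p.\label{Dk}
\end{align}
By \eqref{Dk}, it is jointly continuous in the model, the state and the line. We call its minimizers \emph{optimal lines}. If $z<1$, we put $w=1-z$ and call $\beta=b/w$ the urgency of $\ell$. Then $1-\ell(y)=w(1-\beta y)$ and $\beta\le1/w$.

\begin{lemma}\label{lem_dual}
\begin{itemize}
\item[(i)] For every line and every control, for almost all $u$,
\[
\frac d{du}\big\{J_u+p_uD_{t_u,\varphi_u}(\ell/p_u)\big\}\le-1_{\{p_u>z\}}k(\zeta_u)(p_u-z)\Delta_{b/(p_u-z)}(\zeta_u).
\]
\item[(ii)] We have $v(t,\varphi)=\min_\ell D_{t,\varphi}(\ell)$. Every optimal line satisfies $e^{-A}\le z<1$ and $v=w\Lambda(\beta)$, so $w\asymp t\wedge\varphi$. It is optimal to use the speed $\zeta^*(b/(p-z))$ at price $p$ and to stop at price $z$. This control uses all the time if $b>0$, and all the shares if $b<z$.
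\item[(iii)] If $\varphi\le t\zeta^*(0)$, the constant line $e^{-\varphi/\Lambda(0)}$ is optimal.
\item[(iv)] Along every control, for almost all $u$ with $t_u,\varphi_u>0$ and every optimal line at $(t_u,\varphi_u)$,
\[
\frac d{du}\big\{J_u+p_uv(t_u,\varphi_u)\big\}=-p_uk(\zeta_u)\,w\Delta_\beta(\zeta_u).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $pF(x/p)=\int_0^p(s-x)^+ds/s$, the derivative in (i) equals
\[
(p_u-z)\zeta_u-b(1-\zeta_u)-k(\zeta_u)\int(p_u-\ell)^+dm.
\]
This proves (i). As $D\ge0$, it also gives $v\le\inf D$.

A line with $z\ge1$ is strictly improved by scaling it down, because $F(1-\eta)=O(\eta^2)$. The zero line is not optimal, because $F'(0+)=-\infty$. Hence optimal lines exist and have $0<z<1$. In the variables $z-b\ge0$ and $b\ge0$, the necessary and sufficient conditions for optimality are
\begin{equation}\label{kkt}
\int\log^+(1/\ell)\,dm\le\varphi,\qquad\int(1+y)\log^+(1/\ell)\,dm\le t,
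\end{equation}
with equality in the first if $b<z$ and in the second if $b>0$. Together with \eqref{zstar}, this gives (iii).

The control in (ii) is defined through the time change $du=-dp/(pk)$. By \eqref{zstar} and Fubini's theorem, its volume and duration are the left sides of \eqref{kkt}. So it is feasible, and $z\ge e^{-A}$. It gives equality in (i), and $D$ vanishes at its end by the equality conditions in \eqref{kkt}. Its proceeds therefore equal $D_{t,\varphi}(\ell)$. By \eqref{zstar} they also equal $\int_z^1m(\{\ell\le p\})\,dp=w\Lambda(\beta)$. This proves (ii).

By (ii), $v$ is Lipschitz and lies below the affine function $D_{\cdot,\cdot}(\ell)$, which it touches wherever $\ell$ is optimal. So the derivative of $v(t_u,\varphi_u)$, where it exists, is $-(z-b)\zeta_u-b$. Substituting $v=w\Lambda(\beta)$ gives (iv).
\end{proof}

The next lemma removes the noise from the objective. We regard a strategy as a step function on $[0,1]$, and write $J=J_1$ and $v=v(1,\Phi_0)$ for $\mathcal Z=[0,1]$. Thus $0\le v-J\le1$ on every path. Define $Q$ by $dQ=\exp(\sigma B_1-\sigma^2/2)\,dP$, where $P$ is the original probability. Under $Q$, the $c_l$ are still i.i.d.\ with law $\rho$ and independent of $(B,U)$.

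\begin{lemma}\label{lem_noise}
We have $|V^n-v|\lesssim\varepsilon$, and every admissible strategy satisfies
\[
e^{-2M}\E^Q[v-J]-O(\varepsilon)\le V^n-\E[W]\le e^M\E^Q[v-J]+O(\varepsilon).
\]
\end{lemma}

\begin{proof}
Put $\tilde g(\zeta)=-n\log\E[e^{-c_0g(\zeta)/n}]\ge0$. Jensen's inequality and $e^{-x}\le1-x+x^2/2$ give $g-M^2\varepsilon\le\tilde g\le g$. The process
\[
Z_l=\exp\Big(\frac1n\sum_{j\le l}\big(\tilde g(\zeta_j)-c_jg(\zeta_j)\big)\Big)
\]
is a $Q$-martingale of mean $1$ for the filtration $\sigma(B,U,c_0,\dots,c_l)$. Hence
\[
\E[W]=\E^Q\Big[Z_{n-1}\sum_l\frac{\zeta_l}n\exp\Big(-\frac{\mu l}n-\frac1n\sum_{j\le l}\tilde g(\zeta_j)\Big)\Big]=v-\E^Q[Z_{n-1}(v-J)]+O(\varepsilon).
\]
In particular, $V^n\le v+O(\varepsilon)$. The optimal control of Lemma \ref{lem_dual} is non-decreasing until it stops. Freeze it at the left end of each period and drop the last incomplete period. This deterministic strategy has $J\ge v-2/n$, so $V^n\ge v-O(\varepsilon)$.

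Finally, $Z_{n-1}\le e^M$. Also $Z_{n-1}\ge e^{-2M}$ on $\{\sum_lc_l\le2n\}$, an event of probability at least $1-\varepsilon$.
\end{proof}

Theorem \ref{thm_value} follows from Lemma \ref{lem_dual}(ii), Lemma \ref{lem_noise} and \eqref{Dk}, with $a=z-b$.

We next compare the optimal lines of two models. Given $\hat\beta>0$, we use the coordinate $\xi=\hat\beta y$. For an affine function $d$ of $\xi$, put $\|d\|=\max_{0\le\xi\le1}|d|$. Let $\varpi$ be either of the weights $1_{\{\xi\le1\}}$ and $(1-\xi)^+$. Then
\begin{equation}\label{coercive}
\int d^2\varpi\,dm\gtrsim d(0)^2+\|d\|^2\int\xi^2\varpi\,dm.
\end{equation}
Indeed, the atom at $0$ gives the first term. The second follows from the inequality $(d(1)-d(0))^2\xi^2\le2d(\xi)^2+2d(0)^2$ and the bound on the mass of $m$.

\begin{lemma}\label{lem_stab}
Let $\ell$ and $\hat\ell$ be optimal lines for models $k$ and $\hat k$, at states whose coordinates differ by at most $h\ge0$. Mark the quantities belonging to $\hat k$ and $\hat\ell$ with hats, and assume $\hat\beta>0$. Put $d=\hat\ell-\ell$ and
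\[
\mathcal E=\hat w\Big(|\Lambda-\hat\Lambda|(\hat\beta)+\int_0^1s\,|\Lambda-\hat\Lambda|(\hat\beta/s)\,ds\Big)+\frac h{\hat w}.
\]
\begin{itemize}
\item[(i)] We have $\Sigma:=\int d\cdot(\hat\ell\wedge1-\ell\wedge1)\,dm\lesssim\|d\|\,\mathcal E$.
\item[(ii)] Suppose that $\beta\le\hat\beta$, and put
\[
\kappa=1-\beta/\hat\beta,\qquad f=\int_{\{\xi\le1\}}\xi^2dm,\qquad X=\Lambda(\beta)-2\Lambda(\hat\beta)+\Lambda(2\hat\beta-\beta).
\]
Then $w\kappa f\lesssim\mathcal E$ and $wX\lesssim\mathcal E$. Moreover, $X\le\kappa\,m(Y)$, where $Y$ is the open interval from $1/(2\hat\beta-\beta)$ to $1/\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivative of $D$ at $\ell$ in the direction $d$ is non-negative, and that of $\hat D$ at $\hat\ell$ is non-positive. The slope of $d$ in $y$ is at most $2\|d\|/\hat w$ in absolute value. Subtracting the two inequalities gives
\[
\Sigma\le\int d\cdot(F'(\hat\ell)-F'(\ell))\,dm\le\int\psi\,(dm-d\hat m)+O(\|d\|h/\hat w),
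\]
where $\psi=d\cdot F'(\hat\ell)$. As a function of $\xi$, $\psi$ vanishes for $\xi\ge1$ and equals $d(\xi)\log(1-\hat w(1-\xi))$ on $[0,1]$. Since $1-\hat w\ge e^{-A}$, its first two derivatives there are $O(\|d\|\hat w)$. Taylor's formula reads
\[
\psi(\xi)=-\psi'(1-)(1-\xi)^++\int_0^1\psi''(s)(s-\xi)^+ds.
\]
As $\int(s-\xi)^+dm=s\Lambda(\hat\beta/s)$, and likewise for $\hat m$, we obtain (i).

(ii) Here $d=(w-\hat w)(1-\xi)+w\kappa\xi$, so $\|d\|=|w-\hat w|\vee w\kappa$. We may assume $\|d\|>0$. The integrand of $\Sigma$ is non-negative and equals $d^2$ on $\{\xi\le1\}$. Thus (i) and \eqref{coercive} give
\begin{equation}\label{twoterms}
(w-\hat w)^2+\|d\|^2f\lesssim\|d\|\,\mathcal E,
\end{equation}
and hence $w\kappa f\lesssim\mathcal E$.

Let $\chi=(1-\beta y)^+-(1-\xi)^+$, which lies in $[0,\kappa]$. When $X$ is written as an $m$-integral, its integrand is at most $\chi$ and vanishes outside $Y\subset\{\xi>1/2\}$. So $X\le\int_Y\chi\,dm\le\kappa\,m(Y)$.

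If $|w-\hat w|\ge w\kappa/2$, then \eqref{twoterms} gives $\|d\|\lesssim\mathcal E$, and so $wX\le w\kappa/\mu\lesssim\mathcal E$. Otherwise $\|d\|=w\kappa$, and on $\{\xi>1/2\}$ we have $d\ge w\kappa/4$ and $\hat\ell\wedge1-\ell\wedge1\ge w\chi/4$. Then $\Sigma\ge\|d\|\,wX/16$, and (i) completes the proof.
\end{proof}

The last lemma chooses the speeds at which the trader will measure the impact. Its convex case adapts the three-point test of \cite{AFHKR}. We place the points on dyadic lattices so that different urgencies share their measurements.

Let $0<\theta<\min\{1/A,1/4\}$. The \emph{lattice of level $i$} is
\[
\{\Phi_*+(1-\Phi_*)j2^{-i}\ ;\ j=0,\dots,2^i\}.
\]
Let $\mathcal Z_\theta$ be the lattice whose level satisfies $\theta/2<2^{-i}\le\theta$.

\begin{lemma}\label{lem_test}
Let $r:\mathcal Z_\theta\to[\theta,\infty)$. Let $\mathcal K$ be a non-empty compact set of models on $\mathcal Z_\theta$ such that $|k-\hat k|\lesssim r$ for all $k,\hat k\in\mathcal K$. For each $\beta\ge0$ we can choose a speed $\zeta[\beta]\in\mathcal Z_\theta$, using only $\mathcal K$ and $r$, such that $N_\beta(\zeta[\beta])>0$ and, for all $k,\hat k\in\mathcal K$,
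\begin{equation}\label{test}
\Delta_\beta(\zeta[\beta])\lesssim r(\zeta[\beta]),\qquad|\Lambda(\beta)-\hat\Lambda(\beta)|\lesssim r(\zeta[\beta]).
\end{equation}
If all members of $\mathcal K$ are convex and non-decreasing, we can also arrange that $\zeta[\beta]\in\mathcal T_k$ and $\zeta[0]\in\mathcal T_k^0$ for all $\beta$ and all $k\in\mathcal K$. These sets depend only on $k$ and $\theta$, and
\[
|\mathcal T_k|\lesssim\theta^{-1/2}\log(1/\theta),\qquad|\mathcal T_k^0|\lesssim\log(1/\theta).
\]
\end{lemma}

\begin{proof}
Where $0<N_\beta\le1$, the values of $q_\beta$ in two members of $\mathcal K$ differ by $O(r)$. So the second bound in \eqref{test} follows from the first. In the general case it suffices to let $\zeta[\beta]$ maximize $\max_{k\in\mathcal K}q_\beta$.

In the convex case, let $\zeta_-$ and $\zeta_+$ be the least and greatest speeds at which $\Delta_\beta\le\theta$ for some member of $\mathcal K$. The interval $[\zeta_-,\zeta_+]$ contains all maximizers of $q_\beta$ for all members. On this interval $N_\beta>0$, because $\theta<1/A$, and hence $q_\beta$ is quasi-concave.

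If the interval contains at most two points of $\mathcal Z_\theta$, let $T$ consist of them. Otherwise, take the coarsest lattice with at least three points in the interval, and let $T$ consist of three consecutive such points. In both cases $\zeta_+-\zeta_-<6\eta$, where $\eta$ is the spacing of the lattice used. Let $\zeta[\beta]$ maximize $r$ on $T$, and put $\bar r=r(\zeta[\beta])$.

Take $x<x'$ in $T$. In a model with $\Delta_\beta(\zeta_-)\le\theta$, quasi-concavity gives $q_\beta(x)\ge q_\beta(x')-\theta$. In a model with $\Delta_\beta(\zeta_+)\le\theta$, it gives $q_\beta(x')\ge q_\beta(x)-\theta$. So in every member of $\mathcal K$, the oscillation of $q_\beta$ on $T$ is $O(\bar r)$. This proves \eqref{test} if $|T|\le2$. If $T$ has a middle point $x$, the convex function $q_\beta(x)k-N_\beta$ is zero at $x$ and $O(\bar r)$ at $x\pm\eta$. It is therefore at least $-O(\bar r)$ on $[\zeta_-,\zeta_+]$. At a maximizer of $q_\beta$ it is at most $-\mu\Delta_\beta(x)$, and \eqref{test} follows again.

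It remains to count the possible values of $x=\zeta[\beta]$ for a fixed $k\in\mathcal K$. There are $O(\log(1/\theta))$ choices of $\eta$. For $\beta=0$, the point $x$ is within $6\eta$ of a fixed maximizer of $q_0$, which gives $\mathcal T_k^0$.

For general $\beta$, set aside the $O(1)$ lattice points within $6\eta$ of $\Phi_*$ or $1$. For any other $x$, the convex function $k\Delta_\beta=\Lambda(\beta)k-N_\beta$ exceeds $\mu\theta$ at $x\pm6\eta$ and vanishes somewhere between. At the midpoint it is then at least $\mu\theta/2$ below its chord. Hence
\[
k(x-6\eta)-2k(x)+k(x+6\eta)\ge\mu^2\theta.
\]
This condition involves only $k$, $x$ and $\eta$. Split the lattice into six progressions of step $6\eta$. In each, the $j$th point satisfying the condition is followed by an increment of $k$ of at least $j\mu^2\theta$. The increments sum to at most $M$, so there are $O(\theta^{-1/2})$ such points.
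\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

From now on $\varepsilon$ is small and $\lambda=\log(1/\varepsilon)$. By Lemma \ref{lem_noise}, the theorem follows from the next two propositions.

\begin{proposition}\label{prop_upper}
There is a policy such that $\E^Q[v-J]\lesssim\varepsilon^\alpha\lambda^4$ for all $g\in\mathcal G$ and all $\rho$ satisfying {\rm[B]}.
\end{proposition}

\begin{proposition}\label{prop_lower}
Let $\rho$ be the Gamma law with mean $1$ and variance $n\varepsilon$. For every policy there is a $g\in\mathcal G$ such that $\E^Q[v-J]\gtrsim\varepsilon^\alpha$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop_upper}]
Put $\theta=(2\varepsilon)^\alpha$. The optimal speeds are at least $\Phi_*$, and rounding them down to $\mathcal Z_\theta$ costs at most $\theta$. So in this proof $v,\Lambda,m$ refer to the true model on $\mathcal Z_\theta$.

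\smallskip\noindent\emph{Step 1. The policy.}
The speed is constant on blocks of $\lceil n\varepsilon\rceil$ periods. Their length $h$ satisfies $\varepsilon\le h\le2\varepsilon\le\theta^2$. The average of $\mu+c_lg(\zeta)$ over a block with speed $\zeta$ has mean $k(\zeta)$ and variance at most $M^2$. If $\zeta$ has been used in $i$ blocks so far, put
\[
r(\zeta)=\theta+\sqrt{\lambda/(1+i)}.
\]
We estimate $k(\zeta)$ by the median of means (see \cite{LM}). That is, we form $\lceil32\lambda\rceil$ groups of equal, largest possible size from the block averages, and take the median of the group means. If there are too few blocks, we take $\mu$. Let $\bar k(\zeta)$ be the result, truncated to $[\mu,A]$ and rounded to a multiple of $\theta$.

The successive block averages observed at a given speed form an i.i.d.\ sequence. By the Chebyshev and Hoeffding inequalities there is a constant $C_0$ such that, for each $\zeta$ and $i$, the bound $|\bar k(\zeta)-k(\zeta)|\le C_0r(\zeta)$ fails with probability at most $\varepsilon^4$. Let $\mathcal K$ be the set of models $\hat k$ with $|\hat k-\bar k|\le C_0r$. If $\mathcal G=\Gc$, we keep only the convex non-decreasing ones. Outside an event of probability $O(\varepsilon^2)$, the true model always belongs to $\mathcal K$. We fix a path on which this holds.

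Let $(t,\varphi)$ be the state at the start of a block. The trader stops for good if $t\wedge\varphi\le2\theta$ or if $\mathcal K$ is empty. Otherwise, in the case $\alpha=1/2$, she uses $\zeta[0]$. In the other two cases she acts as follows.
\begin{itemize}
\item[(a)] She finds the largest urgency $\hat\beta$ of an optimal line, over all models in $\mathcal K$ and all states in $[t-h,t]\times[\varphi-h,\varphi]$.
\item[(b)] She declares $\zeta[\hat\beta]$ \emph{eligible}, together with every $\zeta=\zeta[\beta']$, $\beta'>\hat\beta$, such that $\Delta_{\hat\beta}(\zeta)\le r(\zeta)^2/\theta$ in some model of $\mathcal K$.
\item[(c)] She uses an eligible speed for which $r$ is largest.
\end{itemize}
Thus she errs on the side of haste, and she tries a future speed when its cost is small relative to her uncertainty about it. The maximum in (a) is attained by compactness, since the lines in question have $w\gtrsim\theta$. Each decision depends on data with finitely many possible values, so the rule is measurable.

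Let $\tau$ be the time at which she stops. Let $\delta_u\ge\theta$ be the value of $r(\zeta_u)$ at the start of the block containing $u$. If $K$ distinct speeds are used, summing harmonic series gives $\int_0^\tau\delta_u^2du\lesssim\theta^2+\varepsilon\lambda^2K$. For $\alpha=1/2$, $2/5$ and $1/3$, Lemma \ref{lem_test} and the size of $\mathcal Z_\theta$ give $K\lesssim\lambda$, $\theta^{-1/2}\lambda$ and $\theta^{-1}$, respectively. In each case,
\begin{equation}\label{budget}
\int_0^\tau\delta_u\,du\le\frac1\theta\int_0^\tau\delta_u^2\,du\lesssim\theta\lambda^3.
\end{equation}
Put $R=v(1,\Phi_0)-J_\tau-p_\tau v(t_\tau,\varphi_\tau)\ge0$. Since $v(t_\tau,\varphi_\tau)\le2\theta$, it suffices to prove $R\lesssim\theta\lambda^4$.

If $\alpha=1/2$, then $\varphi_u\le\Phi_*t_u$ for $u\le\tau$, because all speeds used are at least $\Phi_*$. Lemma \ref{lem_dual}(iii),(iv) and \eqref{test} give $R\lesssim\int_0^\tau\Delta_0(\zeta_u)\,du\lesssim\theta\lambda^3$. We turn to the other two cases.

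\smallskip\noindent\emph{Step 2. The instantaneous loss.}
Fix $u<\tau$ and write $\delta=\delta_u$. Let $\ell$ be an optimal line for the true model at $(t_u,\varphi_u)$, and let $(\hat k,\hat\ell)$ attain the maximum in (a). Then $\beta\le\hat\beta$ and $w\asymp\hat w\gtrsim\theta$. We use the notation of Lemma \ref{lem_stab}.

Since $\zeta[\hat\beta]$ is eligible, $r(\zeta[\hat\beta])\le\delta$. Also $0<N_{\hat\beta}(\zeta_u)\le1$. By \eqref{test}, the value of $\Delta_{\hat\beta}(\zeta_u)$ varies by $O(\delta)$ over $\mathcal K$. Eligibility of $\zeta_u$ therefore gives $\Delta_{\hat\beta}(\zeta_u)\lesssim\delta^2/\theta$ in the true model. As $q$ is affine in the urgency, $q_\beta\ge2q_{\hat\beta}-\Lambda(2\hat\beta-\beta)$. Hence
\begin{equation}\label{inst}
w\Delta_\beta(\zeta_u)\le2\Delta_{\hat\beta}(\zeta_u)+wX\lesssim\delta^2/\theta+wX.
\end{equation}
The term $wX$ is the loss from misjudging the urgency. If $\hat\beta\le\theta$, then $X\le\theta/\mu$ by Lemma \ref{lem_m}. In Steps 3 and 4 we assume $\hat\beta>\theta$.

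\smallskip\noindent\emph{Step 3. Accuracy at future speeds.}
Put $\gamma=\int\xi^2(1-\xi)^+dm$, so that $\gamma\le f\le1/\mu$. We claim that
\begin{equation}\label{Ebound}
\mathcal E\lesssim\delta+w\sqrt{\theta\gamma}.
\end{equation}
For $s\in(0,1]$, let $x_s=\zeta[\hat\beta/s]$ and $r_s=r(x_s)$. The identity $q_{\hat\beta}=(2-s)q_{\hat\beta/s}-(1-s)q_{2\hat\beta/s}$ and \eqref{test} give
\begin{align*}
\Delta_{\hat\beta}(x_s)&\le O(r_s)+\Lambda(\hat\beta)-(2-s)\Lambda(\hat\beta/s)+(1-s)\Lambda(2\hat\beta/s)\\
&\le O(r_s)+\Gamma(s),\qquad\text{where }\Gamma(s)=\int_{\{\xi>s/2\}}(1-\xi)^+dm.
\end{align*}
The second inequality holds because the three integrands cancel on $\{\xi\le s/2\}$ and the last one vanishes elsewhere. If $r_s>\delta$, then $x_s$ is not eligible, so $r_s^2<\theta\Delta_{\hat\beta}(x_s)$. For every $s$ we therefore have $r_s\lesssim\delta+\sqrt{\theta\Gamma(s)}$. Moreover, $r_1\le\delta$, $\int_0^1s\Gamma(s)\,ds\le2\gamma$ and $h/\hat w\lesssim\theta$. Now \eqref{Ebound} follows from \eqref{test} and the Schwarz inequality.

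\smallskip\noindent\emph{Step 4. Locating the large losses.}
The bound $wX\lesssim\mathcal E$ alone would give only $R\lesssim\sqrt\theta$. We show that $wX$ can be that large only near prices at which the initial optimal control changes speed.

Let $\ell^0$ be an optimal line for the true model at $(1,\Phi_0)$, and put $\bar R=R+\theta$. Let $\Pi$ be the Lebesgue--Stieltjes measure of $\log\Xi$ on $(0,2/\theta]$, where
\[
\Xi(y)=\theta^3+\int_{[0,y]}x^2m(dx).
\]
This measure does not depend on $u$, and its mass is $O(\lambda)$. We claim that
\begin{equation}\label{key}
wX\lesssim\delta+\sqrt{\theta\bar R}\,\bigg(1+\int\frac{\Pi(dy)}{|p_u-\ell^0(y)|+\sqrt\theta}\bigg).
\end{equation}
Let $C_1\ge1$ be a large constant. If $w\sqrt{\theta\gamma}\le C_1(\delta+\sqrt{\theta\bar R})$, then \eqref{key} follows from \eqref{Ebound} and Lemma \ref{lem_stab}(ii). So we may assume the opposite, which gives
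\begin{equation}\label{caseB}
\mathcal E\lesssim w\sqrt{\theta\gamma},\qquad w^2\gamma>C_1^2\bar R.
\end{equation}
The implied constants here and in the rest of this step do not depend on $C_1$.

First we bound $wX$ in terms of $\Pi$. Lemma \ref{lem_stab}(ii) gives $\kappa\lesssim\sqrt{\theta/\gamma}\le1/C_1$. For large $C_1$ we get $\kappa\le1/2$, so $Y\subset\{1/2<\xi<2\}\subset(0,2/\theta]$. If $\Pi(Y)\le1$, then
\[
m(Y)\le4\hat\beta^2\int_Yy^2dm\le4\hat\beta^2\,\Xi(1/\hat\beta)\big(e^{\Pi(Y)}-1\big)\le8(f+\hat\beta^2\theta^3)\,\Pi(Y).
\]
Since $\hat\beta\lesssim1/\theta$ and $f\ge\gamma\ge\theta$, the right side is $O(f\,\Pi(Y))$. Hence $wX\lesssim w\kappa f\,\Pi(Y)\lesssim\mathcal E\,\Pi(Y)$. If $\Pi(Y)>1$, the same bound follows from $wX\lesssim\mathcal E$. Thus
\begin{equation}\label{XPi}
wX\lesssim\sqrt{\theta\gamma}\;\Pi(Y).
\end{equation}

Next we locate $Y$. Parts (i) and (iv) of Lemma \ref{lem_dual} give
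\[
J_u+p_uD_{t_u,\varphi_u}(\ell^0/p_u)\le v(1,\Phi_0)\le J_u+p_uD_{t_u,\varphi_u}(\ell)+R.
\]
Put $d^0=\ell^0/p_u-\ell$. By the first-order condition for $\ell$,
\[
\int\big\{F(\ell+d^0)-F(\ell)-F'(\ell)d^0\big\}\,dm\le e^AR.
\]
The integrand is non-negative. On $\{\xi\le1\}$ we have $1-\ell\ge w(1-\xi)$. Since $F''\ge1$ on $(0,1)$, the integrand there is at least
\[
\tfrac12\min\big\{(d^0)^2,\ |d^0|(1-\ell)\big\}\ge\tfrac12(d^0)^2(1-\xi)\min\{1,\ w/\|d^0\|\}.
\]
By \eqref{coercive}, $\gamma\min\{\|d^0\|^2,w\|d^0\|\}\lesssim R$. For large $C_1$, \eqref{caseB} excludes $\|d^0\|\ge w$. So $\|d^0\|\lesssim\sqrt{\bar R/\gamma}$.

On $Y$ we have $0<1-\ell\le2\kappa\lesssim\sqrt{\theta/\gamma}$ and $|d^0|\le3\|d^0\|$. As $\gamma\le1/\mu$, it follows that
\[
|p_u-\ell^0(y)|+\sqrt\theta\lesssim\sqrt{\bar R/\gamma},\qquad y\in Y.
\]
Using this to bound $\sqrt\gamma$ in \eqref{XPi} proves \eqref{key}.

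\smallskip\noindent\emph{Step 5. Integration.}
Inequality \eqref{key} also holds when $\hat\beta\le\theta$, by the end of Step 2. Since $-dp_u/du\ge\mu e^{-A}$, we have $\int_0^\tau(|p_u-x|+\sqrt\theta)^{-1}du\lesssim\lambda$ uniformly in $x$. Lemma \ref{lem_dual}(iv), \eqref{budget}, \eqref{inst} and \eqref{key} now give
\[
\bar R\lesssim\theta\lambda^3+\lambda^2\sqrt{\theta\bar R}.
\]
Hence $\bar R\lesssim\theta\lambda^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_lower}]
Now $\mathcal Z=[0,1]$. We use Pinsker's inequality and Assouad's hypercube method (see \cite{Tsybakov}), with local perturbations as in \cite{CG,Kleinberg}.

Fix a policy, and let $Q_g$ be the law under $Q$ of everything that the trader observes. Two Gamma laws of shape $1/(n\varepsilon)$ with scale ratio $x$ have relative entropy $(x-1-\log x)/(n\varepsilon)$. If $g$ and $\hat g$ are bounded away from zero where they differ, the chain rule therefore gives
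\begin{equation}\label{KL}
\mathrm{KL}(Q_g\,\|\,Q_{\hat g})\lesssim\frac1\varepsilon\,\E^{Q_g}\int_0^1(g-\hat g)^2(\zeta_u)\,du.
\end{equation}
Integrate Lemma \ref{lem_dual}(i) for an optimal line at $(1,\Phi_0)$, and use the atom of $m$ in the terminal term. This gives
\begin{equation}\label{loss}
v-J\ge\mu\int_0^11_{\{p_u>z\}}(p_u-z)\Delta_{b/(p_u-z)}(\zeta_u)\,du+\frac{((p_1-z)^+)^2}{2A}.
\end{equation}
If $\zeta^*(0)\ge\Phi_0$, Lemma \ref{lem_dual}(iii) lets us take $b=0$ and $z\le e^{-\mu\Phi_0}$. With $t_0=\mu\Phi_0/(2A)$, we then have
\begin{equation}\label{loss0}
v-J\gtrsim\int_0^{t_0}\Delta_0(\zeta_u)\,du.
\end{equation}
Below, $I\subset(0,1)$ is a compact interval and $x_1,\dots,x_K$ are the centers of disjoint open cells of length $\eta$ in $I$. The constants $a_0,a_1,a_2,a_3>0$ are chosen small, in this order.

\smallskip\noindent\emph{Case 1: $\mathcal G=\Gm$.}
Take $I\subset(\Phi_0\vee\Phi_*,1)$ and $K\asymp1/\eta$. Put
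\[
g_0(\zeta)=(A\zeta-\mu)^+,\qquad g_j(\zeta)=g_0(\zeta)-\mu\,(\eta/2-|\zeta-x_j|)^+.
\]
These functions belong to $\Gm$. For $g_j$, we have $q_0\le1/A$ outside the $j$th cell, whereas $\Lambda(0)-1/A\gtrsim\eta$. So \eqref{loss0} applies and gives $v-J\gtrsim\eta(t_0-T_j)$, where $T_j$ is the time spent in that cell before $t_0$.

By \eqref{KL}, the average of $\mathrm{KL}(Q_{g_0}\|Q_{g_j})$ over $j$ is $O(\eta^3/\varepsilon)$. Take $\eta=a_3\varepsilon^{1/3}$. Pinsker's inequality shows that the average of $\E^{Q_{g_j}}[T_j]$ is at most $t_0/K+t_0/4\le t_0/2$. Hence some $g_j$ has expected loss $\gtrsim\varepsilon^{1/3}$.

\smallskip\noindent\emph{A convex perturbation.}
Let $g_0\in\Gc$ be smooth near $I$, with $g_0,g_0',g_0''>0$ there. Suppose that each $x_j$ maximizes $q_{\beta_j}$ for $g_0$, where the $\beta_j$ are bounded. Fix a smooth function $\Psi$ supported in $(-1/2,1/2)$, with $\Psi(0)=0$ and $\Psi'(0)=1$. For $\omega\in\{-1,1\}^K$, put
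\[
g_\omega(\zeta)=g_0(\zeta)-a_0\eta^2\sum_j\omega_j\Psi\Big(\frac{\zeta-x_j}\eta\Big).
\]
For small $a_0$ we have $g_\omega\in\Gc$. In this model,
\begin{equation}\label{wrong}
\Delta_\beta(\zeta)\gtrsim\eta^2\quad\text{if }|\beta-\beta_j|\le a_1\eta\text{ and }\omega_j(\zeta-x_j)\le0.
\end{equation}
Indeed, the perturbation leaves $k(x_j)$ unchanged and changes $k'(x_j)$ by $-a_0\eta\omega_j$. So $\omega_jq_\beta'(x_j)\gtrsim\eta$ for these $\beta$. Since $q_\beta''$ is bounded on $I$, a point on the $\omega_j$ side of $x_j$ improves on $q_\beta(x_j)>0$ by an amount $\gtrsim\eta^2$. The superlevel sets of $q_\beta$ at positive levels are intervals. Hence $q_\beta\le q_\beta(x_j)$ on the other side, which proves \eqref{wrong}.

Let $\omega^j$ be $\omega$ with its $j$th sign reversed. Since the cells are disjoint, \eqref{KL} gives
\begin{equation}\label{KLsum}
\sum_j\mathrm{KL}(Q_{g_\omega}\|Q_{g_{\omega^j}})\lesssim\eta^4/\varepsilon.
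\end{equation}

\smallskip\noindent\emph{Case 2: $\mathcal G=\Gc$ and $\Phi_0\le\Phi_*$.}
Take $g_0(\zeta)=M\zeta^{2A/M}$. Since $k'(1)>k(1)$, the maximizer $x_1$ of $q_0$ is interior. Use a single cell around $x_1$, with $\beta_1=0$ and $\eta=a_3\varepsilon^{1/4}$. Put $\hat\omega=1$ if $\zeta_u>x_1$ on at least half of $[0,t_0]$, and $\hat\omega=-1$ otherwise. By \eqref{KLsum} and Pinsker's inequality, $\hat\omega\ne\omega$ with probability at least $1/4$ for one of the two signs $\omega$. As $\zeta^*(0)\ge\Phi_*\ge\Phi_0$, \eqref{loss0} and \eqref{wrong} give $v-J\gtrsim\eta^2\asymp\varepsilon^{1/2}$ on that event.

\smallskip\noindent\emph{Case 3: $\mathcal G=\Gc$ and $\Phi_0>\Phi_*$.}
Fix $x_0\in(\Phi_*,\Phi_0)$ and put
\[
g_0(\zeta)=M\big((\zeta-x_0)^+/(1-x_0)\big)^{s}.
\]
For $s=1$, the only maximizer of $q_0$ is $x_0$. We fix $s>1$ so close to $1$ that all maximizers of $q_0$ are below $\Phi_0$. On $(x_0,1)$, the derivative $q_\beta'$ has the sign of $\beta/(1+\beta)-(\zeta-k/k')$. The function $\zeta-k/k'$ increases from $-\infty$, with derivative $kk''/(k')^2>0$. So every $q_\beta$ has a unique maximizer.

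Let $\ell^0$ be an optimal line for $g_0$ at $(1,\Phi_0)$. If $b^0=0$, the control in Lemma \ref{lem_dual}(ii) would sell $\Phi_0$ shares within unit time at the speed $\zeta^*(0)<\Phi_0$. Hence $b^0>0$. That control thus uses all the time, and since its speed is non-decreasing, $\zeta^*(\beta^0)\le\Phi_0$.

Take $I\subset(\Phi_0,1)$. Each $x\in I$ equals $\zeta^*(\beta(x))$ for exactly one $\beta(x)>\beta^0$, and $\beta(\cdot)$ is smooth with positive derivative. By \eqref{zstar}, the measure $m$ of $g_0$ charges the compact set
\[
Y_0=\{1/\beta(x)\ ;\ x\in I\}\subset(0,1/\beta^0).
\]
Every optimal line for $g_0$ is below $1$ on $\{0\}\cup Y_0$, and $F$ is strictly convex on $[0,1]$. So $\ell^0$ is unique.

Take $K\asymp1/\eta$ and $\beta_j=\beta(x_j)$, and let $\ell^\omega$ be an optimal line for $g_\omega$. By \eqref{Dk}, compactness and uniqueness, $\ell^\omega\to\ell^0$ uniformly in $\omega$ as $\eta\to0$. For small $\eta$, Lemma \ref{lem_stab}(i) with $h=0$ and $d=\ell^\omega-\ell^0$ then gives
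\[
\|d\|^2\lesssim\int_{\{0\}\cup Y_0}d^2\,dm\le\Sigma\lesssim\|d\|\eta^2.
\]
Thus the coefficients of $\ell^\omega$ and $\ell^0$ differ by $O(\eta^2)$.

Let $p_u^0$ be the price computed from the trader's speeds with $g_0$ in place of $g_\omega$. It is a function of her observations, and $|p_u-p_u^0|\lesssim\eta^2$. The prices $P_j=z^0+b^0/\beta_j$ lie in a fixed compact subset of $(z^0,1)$, and their mutual distances are $\gtrsim\eta$. For small $a_2$, the sets
\[
U_j=\{u\in[0,1]\ ;\ |p_u^0-P_j|\le a_2\eta\}
\]
are therefore disjoint. On $U_j$ we have $p_u-z^\omega\gtrsim1$ and $|b^\omega/(p_u-z^\omega)-\beta_j|\le a_1\eta$. Put $\hat\omega_j=1$ if $\zeta_u>x_j$ on at least half of $U_j$, and $\hat\omega_j=-1$ otherwise.

If $p_1^0\le\min_jP_j-a_2\eta$, every $U_j$ has length $\gtrsim\eta$. Then \eqref{loss} and \eqref{wrong} give
\[
v-J\gtrsim\eta^3\,\#\{j\ ;\ \hat\omega_j\ne\omega_j\}.
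\]
Otherwise the last term of \eqref{loss} is $\gtrsim1$, and the same inequality holds.

Finally, take $\eta=a_3\varepsilon^{1/5}$. By \eqref{KLsum}, the relative entropy between neighbouring models, averaged over $\omega$ and $j$, is $O(a_3^5)$. By Pinsker's inequality, the average probability of $\hat\omega_j\ne\omega_j$ is at least $1/4$. Hence some $g_\omega$ has expected loss $\gtrsim\eta^3K\asymp\varepsilon^{2/5}$.
\end{proof}

\section{Concluding Remarks}\label{sec_conclusion}

In the setting of Section \ref{sec_model}, noise in MI matters mainly because it conceals the MI function. It changes the informed value by $O(\varepsilon)$. The minimax cost of learning under it is $\varepsilon^{1/2}$, $\varepsilon^{2/5}$ or $\varepsilon^{1/3}$, up to logarithms, according to the size of the holdings and the shape assumed for the function.

Our proofs use risk neutrality, the speed limit, the bound $M$ and the assumption $\mu>0$, and we make no claim about the rates without them. We also leave open whether the logarithmic factor can be removed and whether the policy has an efficient implementation.

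\end{document}
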